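# A SHORT PROOF OF HÖLDER STABILITY FOR MONOTONE, STRONGLY QUASICONVEX VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Hölder stability theorem of Anh, Dai, Duy, Linh and Tam for parametric weak vector equilibrium problems. As in their work, the constraint map is Hölder continuous with compact convex values, and the objective map is monotone, strongly quasiconvex in its second variable, and Hölder continuous in that variable and in the parameter. We compare any two solutions directly in the order given by the cone, without scalarization. The proof also shows that there is at most one solution for each parameter, replaces the sum in their estimate by a maximum, and lowers one constant.

**Keywords.** Hölder continuity; Monotonicity; Strong quasiconvexity; Vector equilibrium problem.

**2020 Mathematics Subject Classification.** 49K40, 90C31.

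## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [1] allow minimization problems, variational inequalities and Nash games to be studied together. When the data depend on parameters, one wants to know how far a solution can move under a given perturbation.

Hölder estimates of this kind were obtained under strong monotonicity or strong pseudomonotonicity for variational inequalities in [2], for scalar equilibrium problems in [3, 4], and for vector problems in [5]. Strong convexity took the place of these assumptions in [6, 7, 8]. Tam [9] introduced strong quasiconvexity for vector-valued maps and applied it to vector Ky Fan inequalities. With this notion, Anh, Dai, Duy, Linh and Tam [10, Theorems 3.1 and 3.2] proved the Hölder continuity of the solution map of the weak vector equilibrium problem.

The proof in [10], the only one of that theorem known to us, first transfers the hypotheses to each linear scalarization. It then perturbs the constraint set, distinguishing two cases, perturbs the objective map, and joins the two estimates through a solution of an intermediate problem. To return to the vector problem, it takes a finite cover of a weak\* compact base of the dual cone and quotes a representation of the solution set as a union of scalarized solution sets.

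Our proof has two parts. First, every weak solution $x$ satisfies $f(x,y,\mu)\ge0$ at every feasible $y$. Second, if two solutions are farther apart than the change of constraints accounts for, then $f$ has the same positive lower bound at that pair in both orders. Adding the two bounds finishes the proof. Both parameters move at once, so no intermediate problem is needed. Scalarization, the covering argument and the representation theorem are not used.

Several ingredients are borrowed. Comparing the midpoint of two solutions with a nearby feasible midpoint comes from Step 1 of the proof of [10, Theorem 3.1]. It gives a perturbed form of the usual growth estimate at the minimizer of a strongly quasiconvex function; see [11, Proposition 22]. Adding two inequalities and invoking monotonicity is a classical device; see, e.g., [2, 3]. What we add to [10] is the first observation above and the symmetric use of the midpoint estimate.

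Section 2 fixes the setting and the hypotheses. Section 3 contains the proof, a comparison with [10] and an example. Section 4 closes with a few remarks.

## 2. Preliminaries

For nonempty subsets $P,Q$ of a normed space, $\mathscr H(P,Q)$ is the Pompeiu–Hausdorff distance, $\rho(P,Q):=\sup_{p\in P,\,q\in Q}\|p-q\|$, and $\operatorname{conv}(P)$ is the convex hull of $P$.

### 2.1. Statement of the problem

Let $X,Y,Z,W$ be normed spaces with $Y\neq\{0\}$. Let $A\subset X$, $\Lambda\subset Z$ and $M\subset W$ be nonempty, with $A$ convex. Fix a pointed closed convex cone $C\subset Y$ and a point $e\in\operatorname{int}C$. We write $u\le v$, or $v\ge u$, when $v-u\in C$. Such inequalities can be chained and added, and they pass to limits because $C$ is closed. Since $C$ is pointed, $se\le s'e$ holds exactly when $s\le s'$.

The data are a map $K:\Lambda\rightrightarrows A$ with nonempty compact convex values and a map $f:A\times A\times M\to Y$ with $f(x,x,\mu)=0$ for all $x,\mu$. The weak vector equilibrium problem at $(\lambda,\mu)$ is

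**(WEP)** find $x\in K(\lambda)$ with $f(x,y,\mu)\notin-\operatorname{int}C$ for every $y\in K(\lambda)$.

Its solution set is $S(\lambda,\mu)$. To state the results of [10], we also need the nonempty set
$$\mathscr B_e^*:=\{\xi\in Y^*\mid \xi\ge0\text{ on }C,\ \xi(e)=1\}$$
and, for $\xi\in\mathscr B_e^*$, the set of $\xi$-efficient solutions
$$\Pi_\xi(\lambda,\mu):=\{x\in K(\lambda)\mid \xi(f(x,y,\mu))\ge0\ \text{ for all }y\in K(\lambda)\}.$$
If $v\in\operatorname{int}C$, then $v\ge se$ for some $s>0$, so $\xi(v)>0$. Hence
$$\Pi_\xi(\lambda,\mu)\subset S(\lambda,\mu).\tag{2.1}$$

### 2.2. Convexity and monotonicity

**Definition 2.1.** (See [9, 10]) Let $h,\beta>0$. A map $g:\Omega\to Y$ on a convex set $\Omega$ is *$h.\beta$-strongly quasiconvex* if, for all $y_1,y_2\in\Omega$ and $t\in(0,1)$,
$$g((1-t)y_1+ty_2)+ht(1-t)\|y_1-y_2\|^\beta e\le g(y_i)\quad\text{for } i=1\text{ or } i=2.$$

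For real functions and $\beta=2$, this is Polyak's notion [12]. With $h=0$, it would be proper quasiconvexity in the sense of Ferro [13].

**Definition 2.2.** (See [8, 10]) The map $f(\cdot,\cdot,\mu)$ is *monotone* on $\Omega\subset A$ if $f(x,y,\mu)+f(y,x,\mu)\le0$ for all $x,y\in\Omega$.

### 2.3. Hölder continuity and the hypotheses

**Definition 2.3.** (See [8, 10]) Let $l,m,n,\theta\ge0$ and $\alpha,\delta,\gamma>0$.

(a) $K$ is *$l.\alpha$-Hölder continuous* on $N\subset\Lambda$ if
$$\mathscr H(K(\lambda_1),K(\lambda_2))\le l\|\lambda_1-\lambda_2\|^\alpha\quad\text{for all }\lambda_1,\lambda_2\in N.$$

(b) $g:\Omega\to Y$ is *$m.\delta$-Hölder continuous* on $\Omega$ if
$$g(y_1)\ge g(y_2)-m\|y_1-y_2\|^\delta e\quad\text{for all }y_1,y_2\in\Omega.$$

(c) $f$ is *$n.\gamma$-Hölder continuous on $U\subset M$, $\theta$-uniformly over $\Omega\subset A$*, if
$$f(x,y,\mu_2)\le f(x,y,\mu_1)+n\|\mu_1-\mu_2\|^\gamma\|x-y\|^\theta e$$
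for all $\mu_1,\mu_2\in U$ and all distinct $x,y\in\Omega$.

Thus a Hölder inequality on a set applies to every pair of its points. This is how the hypotheses are used in [10]; see the proof of Lemma 3.2 and formula (3.4) there.

Fix $(\lambda_0,\mu_0)\in\Lambda\times M$ and neighborhoods $N$ of $\lambda_0$ and $U$ of $\mu_0$. The four conditions of [10, Theorem 3.1] are:

(i) $K$ is $l.\alpha$-Hölder continuous on $N$;

(ii) for $x\in K(N)$ and $\mu\in U$, the map $f(x,\cdot,\mu)$ is $h.\beta$-strongly quasiconvex and $m.\delta$-Hölder continuous on $\operatorname{conv}(K(N))$;

(iii) for $\mu\in U$, the map $f(\cdot,\cdot,\mu)$ is monotone on $K(N)$;

(iv) $f$ is $n.\gamma$-Hölder continuous on $U$, $\theta$-uniformly over $K(N)$, and $\theta<\beta$.

## 3. Hölder Continuity of the Solution Maps

We begin by showing that weak solutions are strong solutions.

**Lemma 3.1.** *Assume* (ii), *and let $(\lambda,\mu)\in N\times U$ and $x\in S(\lambda,\mu)$. Then $f(x,y,\mu)\ge0$ for all $y\in K(\lambda)$.*

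*Proof.* Put $g:=f(x,\cdot,\mu)$. As $g(x)=0$, we may assume $y\ne x$. For $t\in(0,1)$, let $y_t:=(1-t)x+ty\in K(\lambda)$. The inequality
$$g(y_t)+ht(1-t)\|x-y\|^\beta e\le g(x)=0$$
would give $g(y_t)\in-C-\operatorname{int}C\subset-\operatorname{int}C$, contrary to $x\in S(\lambda,\mu)$. So the other alternative in Definition 2.1 holds. Together with Hölder continuity, it gives
$$g(y)\ge g(y_t)\ge-mt^\delta\|x-y\|^\delta e.$$
Let $t\downarrow0$. □

**Theorem 3.1.** *Assume* (i)–(iv). *If $(\lambda_i,\mu_i)\in N\times U$ and $x_i\in S(\lambda_i,\mu_i)$ for $i=1,2$, then*
$$\|x_1-x_2\|\le\max\left\{\left(\frac{8ml^\delta}{2^\delta h}\right)^{\frac1\beta}\|\lambda_1-\lambda_2\|^{\frac{\alpha\delta}\beta},\ \left(\frac{4n}h\right)^{\frac1{\beta-\theta}}\|\mu_1-\mu_2\|^{\frac\gamma{\beta-\theta}}\right\}.\tag{3.1}$$

*Proof.* Put $r:=\|x_1-x_2\|$ and $c:=hr^\beta/8$. We may assume that $r$ exceeds the first entry of the maximum, that is,
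$$c>m\left(\tfrac l2\|\lambda_1-\lambda_2\|^\alpha\right)^\delta.\tag{3.2}$$
In particular, $c>0$ and $x_1\ne x_2$.

By (i) and compactness, some $y\in K(\lambda_1)$ satisfies $\|y-x_2\|\le l\|\lambda_1-\lambda_2\|^\alpha$. Let $g:=f(x_1,\cdot,\mu_1)$. Since $\frac{x_1+y}2\in K(\lambda_1)$, the Hölder continuity of $g$, Lemma 3.1 and (3.2) give
$$g\left(\frac{x_1+x_2}2\right)\ge g\left(\frac{x_1+y}2\right)-m\left\|\frac{y-x_2}2\right\|^\delta e\ge-ce.$$
By strong quasiconvexity with $t=\frac12$, for $i=1$ or $i=2$ we have
$$g(x_i)\ge g\left(\frac{x_1+x_2}2\right)+2ce\ge ce.$$
As $g(x_1)=0$, the index is $2$. Thus $f(x_1,x_2,\mu_1)\ge ce$, and by symmetry $f(x_2,x_1,\mu_2)\ge ce$.

Add these two inequalities, then apply (iv) and (iii):
$$\begin{aligned}\frac h4r^\beta e=2ce&\le f(x_1,x_2,\mu_1)+f(x_2,x_1,\mu_1)+n\|\mu_1-\mu_2\|^\gamma r^\theta e\\&\le n\|\mu_1-\mu_2\|^\gamma r^\theta e.\end{aligned}$$
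Since $r>0$ and $\theta<\beta$, it follows that $r$ is at most the second entry of the maximum. □

Both theorems of [10] can now be read off.

**Theorem 3.2.** *Assume* (i)–(iv), *and suppose that, for at least one $\xi\in\mathscr B_e^*$, $\xi$-efficient solutions exist at all parameters near $(\lambda_0,\mu_0)$. Then there are open neighborhoods $N'$ of $\lambda_0$ and $U'$ of $\mu_0$ such that, on $N'\times U'$, the map $S$ is single-valued and equals $\Pi_\xi$ for every $\xi\in\mathscr B_e^*$. Moreover, for all $(\lambda_1,\mu_1),(\lambda_2,\mu_2)\in N'\times U'$ and all $\xi\in\mathscr B_e^*$,*
$$\begin{aligned}\mathscr H\big(S(\lambda_1,\mu_1),S(\lambda_2,\mu_2)\big)&=\rho\big(\Pi_\xi(\lambda_1,\mu_1),\Pi_\xi(\lambda_2,\mu_2)\big)\\&\le\left(\frac{4ml^\delta(1+2^{-\delta})}h\right)^{\frac1\beta}\|\lambda_1-\lambda_2\|^{\frac{\alpha\delta}\beta}+\left(\frac{4n}h\right)^{\frac1{\beta-\theta}}\|\mu_1-\mu_2\|^{\frac\gamma{\beta-\theta}}.\end{aligned}$$

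*Proof.* Lemma 3.1 and (2.1) give $S=\Pi_\xi$ on $N\times U$ for every $\xi$. So we can choose open neighborhoods $N'\subset N$ and $U'\subset U$ such that $S$ has nonempty values on $N'\times U'$. These values are singletons, by (3.1) with equal parameters. Both distances therefore equal the distance between the two solutions. The bound follows from (3.1), because $8\cdot2^{-\delta}<4(1+2^{-\delta})$. □

**Remark 3.1.** The estimate for $\rho$ is [10, Theorem 3.1], here with neighborhoods independent of $\xi$. The estimate for $\mathscr H$ is [10, Theorem 3.2], whose additional hypothesis of convex-likeness has not been used. Estimate (3.1) holds throughout $N\times U$ and requires solutions only at the two parameters being compared.

**Remark 3.2.** Proper quasiconvexity is a familiar hypothesis in the study of strong solutions (see, e.g., [14]), and the elementary Lemma 3.1 may have been noticed in that context. The lemma reduces (WEP) to the strong problem, whose Hölder stability is the subject of [8, 9]. We use no result from those papers. We have not consulted their full texts, and our description rests on [10] and the abstract of [9].

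The argument in [10] uses strong quasiconvexity only through the real functions $\xi(f(x,\cdot,\mu))$. Our estimate for $\Pi_\xi$ holds under that weaker assumption too.

**Corollary 3.1.** *Fix $\xi\in\mathscr B_e^*$. Assume* (i)–(iv), *but require $h.\beta$-strong quasiconvexity in* (ii) *only of the real functions $\xi(f(x,\cdot,\mu))$. Then* (3.1) *holds whenever $(\lambda_i,\mu_i)\in N\times U$ and $x_i\in\Pi_\xi(\lambda_i,\mu_i)$ for $i=1,2$.*

*Proof.* The functional $\xi$ is linear, preserves order and maps $e$ to $1$. Hence $\xi\circ f$ satisfies (ii)–(iv) with $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. Its solution map is $\Pi_\xi$, so Theorem 3.1 applies. □

Lemma 3.1 and the uniqueness of weak solutions, by contrast, do depend on the vector form of strong quasiconvexity assumed in [10].

**Example 3.1.** Let $X=A=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $K(\lambda)=[0,1]$ and
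$$f(x,y,\mu)=\big(y^2-x^2,\ (y-1)^2-(x-1)^2\big).$$
For $\xi=(1-s,s)$ with $s\in[0,1]$, we have $\xi(f(x,y,\mu))=(y-s)^2-(x-s)^2$. The hypotheses of Corollary 3.1 hold for every such $\xi$, with $h=1$, $\beta=m=2$, $\alpha=\delta=\gamma=1$ and $l=n=\theta=0$. Here $\Pi_\xi(\lambda,\mu)=\{s\}$, so $S(\lambda,\mu)=[0,1]$ by (2.1). No solution satisfies the conclusion of Lemma 3.1, since it would then belong to every $\Pi_\xi(\lambda,\mu)$.

## 4. Concluding Remarks

Under conditions (i)–(iv), the weak, strong and $\xi$-efficient solution sets of (WEP) coincide on $N\times U$ and contain at most one point. Their Hölder stability follows from one midpoint estimate and its symmetric counterpart, using only the definitions and elementary properties of the cone. As in [10], the existence of solutions is assumed. We do not claim that the constants in (3.1) are optimal.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994), 123-145.

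[2] N. D. Yen, Hölder continuity of solutions to a parametric variational inequality, Appl. Math. Optim. 31 (1995), 245-255.

[3] M. Ait Mansour, H. Riahi, Sensitivity analysis for abstract equilibrium problems, J. Math. Anal. Appl. 306 (2005), 684-691.

[4] M. Bianchi, R. Pini, A note on stability for parametric equilibrium problems, Oper. Res. Lett. 31 (2003), 445-450.

[5] L. Q. Anh, P. Q. Khanh, On the Hölder continuity of solutions to parametric multivalued vector equilibrium problems, J. Math. Anal. Appl. 321 (2006), 308-315.

[6] X. B. Li, X. J. Long, J. Zeng, Hölder continuity of the solution set of the Ky Fan inequality, J. Optim. Theory Appl. 158 (2013), 397-409.

[7] L. Q. Anh, P. Q. Khanh, T. N. Tam, On Hölder continuity of solution maps of parametric primal and dual Ky Fan inequalities, TOP 23 (2015), 151-167.

[8] L. Q. Anh, P. T. Duoc, T. N. Tam, On Hölder continuity of solution maps to parametric vector primal and dual equilibrium problems, Optimization 67 (2018), 1169-1182.

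[9] T. N. Tam, On Hölder continuity of solution maps to parametric vector Ky Fan inequalities, TOP 30 (2022), 77-94.

[10] L. Q. Anh, L. X. Dai, T. Q. Duy, H. M. Linh, T. N. Tam, Hölder stability for solutions to vector equilibrium problems via scalarization, Appl. Set-Valued Anal. Optim. 7 (2025), 271-284.

[11] S.-M. Grad, F. Lara, R. T. Marcavillaca, Strongly quasiconvex functions: what we know (so far), arXiv:2410.23055, 2024.

[12] B. T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, Soviet Math. Dokl. 7 (1966), 72-75.

[13] F. Ferro, A minimax theorem for vector-valued functions, J. Optim. Theory Appl. 60 (1989), 19-31.

[14] X. H. Gong, Symmetric strong vector quasi-equilibrium problems, Math. Methods Oper. Res. 65 (2007), 305-314.
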